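# Influence Maximization with Max-Linear Thresholds: The Exact Approximation Ratio on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Influence maximization asks for $k$ initial adopters in a social network who trigger the largest expected cascade. When thresholds are independent and uniform and every threshold function is submodular, the greedy algorithm has ratio $1-1/e$. Without submodularity, a network can amplify small local violations into polynomial inapproximability.

We determine the approximability of a natural non-submodular model. Each node has any number of *circles* of at most $r$ neighbors, and adopts once the active weight within some one circle reaches its uniformly random threshold. Submodular nodes may be mixed in freely. We prove that on every directed network the greedy algorithm achieves the ratio $(1-e^{-r})/r-\varepsilon$, and that for every fixed $r$ it is NP-hard to achieve $(1-e^{-r})/r+\varepsilon$. The guarantee does not depend on the degrees, the weights, the depth of the cascade, or the number of non-submodular nodes.

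The guarantee comes from a local-to-global theorem. We define a chain of classes of set functions that begins with the submodular functions and exhausts the fractionally subadditive ones. Membership in each class passes from the threshold functions to the influence function. The first class gives the theorem of Mossel and Roch.

**Key words and phrases:** social networks, influence maximization, approximation algorithms, threshold models, fractionally subadditive functions

## 1 Introduction

A person deciding whether to adopt a new product often hears about it in several separate settings. A messaging service becomes useful once enough of her family uses it, or enough of her team at work. One relative and one colleague may be no more persuasive than either of them alone. Influence then adds up within each circle of acquaintances, and the most persuasive circle determines the decision.

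Domingos and Richardson [7] asked how to choose initial adopters so that a product spreads as widely as possible. Kempe, Kleinberg and Tardos [11] made this a discrete optimization problem. In their General Threshold model, a node $v$ becomes active when a monotone function $f_v$ of its active neighbors reaches a uniformly random threshold. The *influence* $\sigma(A)$ is the expected final number of active nodes when the set $A$ starts out active. The task is to maximize $\sigma(A)$ subject to $|A|\le k$. They showed that a greedy algorithm has ratio $1-1/e-\varepsilon$ in several standard models, and that the general problem is NP-hard to approximate within $n^{1-\varepsilon}$. They also asked which models in between are tractable [11, Sections 3.2 and 9].

The main positive answer is due to Mossel and Roch [14]: if every $f_v$ is submodular, then so is $\sigma$. Our opening example is not submodular. After a relative has failed to persuade someone, a first colleague adds nothing, while a second may be decisive. The node then computes an AND of the two colleagues, and AND gates drive the hardness proof in [11]. Replacing each $f_v$ by a nearby submodular function does not help, because the errors multiply along the cascade.

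In this article we show that the loss caused by such nodes is nevertheless bounded in terms of the circle size alone, and we find its exact value.

### 1.1 Our results

Call a set function *max-linear of width $r$* if it is a maximum of non-negative additive functions, each involving at most $r$ elements. There may be any number of these functions, and they may overlap. Write

$$\alpha(\kappa)=\frac{1-e^{-\kappa}}{\kappa}.$$

All of our results concern the General Threshold model with independent uniform thresholds, defined in Section 2.

**Theorem 1.1.** *Let $r\ge1$ be an integer. Consider any directed network in which each threshold function is submodular or max-linear of width $r$. With probability at least $1-\delta$, the greedy algorithm finds a set whose influence is at least $\alpha(r)-\varepsilon$ times the optimum. It uses a number of steps and threshold function evaluations polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

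For $r=1,2,3$ the ratios are about $0.632$, $0.432$ and $0.317$. None of them can be improved.

**Theorem 1.2.** *Fix $r\ge1$ and $\varepsilon>0$, and consider acyclic networks in which every threshold function is max-linear of width $r$.*

*(a) It is NP-hard to approximate the maximum influence within a factor $\alpha(r)+\varepsilon$.*

*(b) For $r\ge2$, it is NP-hard to approximate it within a factor $(1+\ln r)/r+\varepsilon$, even if every node has at most two circles.*

A function with two circles is within a factor 2 of an additive function. Part (b) thus shows that the network does amplify local deviations in this model. Theorem 1.1 says that the amplification stops at $\alpha(r)$, however deep the network and whatever cycles it has.

The reason is a structural theorem. In Section 4 we define, for each real $\kappa\ge1$, the class of *$\kappa$-supported* set functions. The 1-supported functions are exactly the monotone submodular ones. Max-linear functions of width $r$ are $r$-supported. The greedy algorithm has ratio $\alpha(\kappa)$ on every $\kappa$-supported objective.

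**Theorem 1.3.** *Let $\kappa\ge1$. In any directed network whose threshold functions are all $\kappa$-supported, the activation probability of each node is a $\kappa$-supported function of the initial set. So is the influence $\sigma$.*

For $\kappa=1$ this is the Mossel–Roch theorem. Our proof differs from theirs: it runs all processes with the same thresholds, conditions on their final active sets, and deletes one node at a time.

These results do not classify all threshold models. They say nothing about threshold functions that are not fractionally subadditive.

### 1.2 Related work

The closest guarantee we know of is due to Li, Chen, Sun and Zhang [13]. If $\ell$ nodes have threshold functions within a factor $1-\varepsilon$ of submodular ones and the rest are submodular, they obtain the ratio $(1-\varepsilon)^\ell(1-1/e)$. They also prove polynomial inapproximability when $\ell$ is polynomially large. Schoenebeck and Tao [17] prove polynomial inapproximability for every fixed count-based rule in which the second active neighbor adds more than the first and later ones have diminishing effect. Such rules are not subadditive, so they lie outside our classes.

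Chen, Li, Shan, Sun and Zhang [4] conjectured that alternation of discrete derivatives up to any given order passes from local to global influence. Chen [3] recently proved this. From order two onward those properties strengthen submodularity, whereas ours weaken it.

Maxima of additive functions are known as XOS valuations [12]. Feige [10] showed that they coincide with the fractionally subadditive functions. The submodularity ratio of Das and Kempe [6] extends the greedy analysis to other non-submodular objectives, but it can be zero for a single node of width 2.

The recurrence in our greedy analysis follows Nemhauser, Wolsey and Fisher [15]. The expression $(1-e^{-c})/c$ appears, with $c\le1$, in the curvature bound of Conforti and Cornuéjols [5]. Our reductions follow the approach of Feige [9] to maximum coverage; see also [2] for its extension to concave coverage objectives.

## 2 Models

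All set functions in this article are monotone and vanish on the empty set. For a vector $a$ we write $a(S)=\sum_{u\in S}a(u)$.

### 2.1 The General Threshold model

The network is a directed graph on a set $V$ of $n$ nodes. Each node $v$ has a threshold function $f_v$ with values in $[0,1]$. We regard $f_v$ as a function on subsets of $V\setminus\{v\}$ that ignores nodes with no edge to $v$. The thresholds $\theta_v$ are independent and uniform on $(0,1]$.

Initially a set $S$ of *seeds* is active. In each step, every inactive node $v$ with $f_v(\text{active set})\ge\theta_v$ becomes active, and it remains so. Let $\varphi(S)$ be the final active set, and put

$$p_v(S)=\Pr[v\in\varphi(S)],\qquad \sigma(S)=\sum_{v\in V}p_v(S).$$

The Linear Threshold, Independent Cascade and Decreasing Cascade models are special cases with submodular threshold functions [11, Sections 2 and 3].

For fixed thresholds, call a set $T$ *closed* if $\theta_u>f_u(T)$ for every $u\notin T$. By monotonicity, a process started inside a closed set never leaves it. Hence $\varphi(S)$ is the smallest closed set containing $S$. It follows that $\varphi$ is monotone, and that $\varphi(T)=\varphi(S)$ whenever $S\subseteq T\subseteq\varphi(S)$. Note also that $\varphi(S)$ depends only on the thresholds outside $S$.

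### 2.2 The Max-Linear Threshold model

A max-linear node $v$ has circles $R_1,R_2,\dots$ of in-neighbors. Each circle $R_i$ carries non-negative weights $b_i$ of total at most 1, and

$$f_v(S)=\max_i\, b_i(S\cap R_i).$$

The node has width $r$ if every circle has at most $r$ members. Its in-degree is unrestricted. Every fractionally subadditive function of $d$ neighbors has width $d$, so Theorem 1.1 covers all fractionally subadditive networks of bounded in-degree.

The example from the introduction has circles $\{x\}$ and $\{y,y'\}$, with all weights $1/2$. Here

$$f(\{x\})=f(\{x,y\})=f(\{x,y'\})=\tfrac12,\qquad f(\{x,y,y'\})=1.$$

An *OR node* has one singleton circle of weight 1 for each in-neighbor.

## 3 Inapproximability results

We reduce from LABEL COVER. An instance is a biregular bipartite graph $(L,R,E)$, with label sets $\Sigma_L$ and $\Sigma$ and a map $\pi_e:\Sigma_L\to\Sigma$ for each edge. A labeling satisfies the edge $e=(w,u)$ if $\pi_e$ sends the label of $w$ to the label of $u$.

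We use the following standard consequence of the PCP theorem and parallel repetition [1, 16]; see [9] for regularity. For every $\gamma>0$ there are constant-size label sets for which it is NP-hard to distinguish *yes-instances*, where all edges can be satisfied, from *no-instances*, where at most a $\gamma$ fraction can.

Put $k=|L|$. A set $S\subseteq L\times\Sigma_L$ gives each $w\in L$ a list $S_w$ of labels. For $u\in R$ and $b\in\Sigma$, let $x^u_b$ be the fraction of the edges $e=(w,u)$ at $u$ with $b\in\pi_e(S_w)$. For $x\in[0,1]^\Sigma$, write

$$m(x)=\sum_b x_b,\qquad \mu(x)=\max_b x_b.$$

**Lemma 3.1.** *In a yes-instance, some $S$ of size $k$ has $\mu(x^u)=1$ for all $u$. In a no-instance, every $S$ of size at most $k$ satisfies $\mathbb E_u[m(x^u)]\le1$ and $\mathbb E_u[\mu(x^u)]\le2\sqrt\gamma$, where $u$ is uniform in $R$.*

*Proof.* In a yes-instance, take the pairs given by a satisfying labeling.

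In a no-instance, regularity gives $\mathbb E_u[m(x^u)]\le\mathbb E_w|S_w|\le1$. Label each $u$ by a label $b_u$ maximizing $x^u_b$, and each $w$ by a uniform element of $S_w$ (arbitrarily if $S_w$ is empty). The fraction of edges with $b_u\in\pi_e(S_w)$ is $\mathbb E_u[\mu(x^u)]$. By Markov's inequality, at most a $\sqrt\gamma$ fraction of all edges have $|S_w|>1/\sqrt\gamma$. Every other edge with $b_u\in\pi_e(S_w)$ is satisfied with probability at least $\sqrt\gamma$. Hence $\sqrt\gamma\,(\mathbb E_u[\mu(x^u)]-\sqrt\gamma)\le\gamma$. □

A *test* for $\Sigma$ is a finite acyclic network with one designated output node and some designated *slots*. A slot is a node without in-neighbors that is marked with a label in $\Sigma$. Let $q(x)$ be the probability that the output becomes active when each slot marked $b$ is activated independently with probability $x_b$.

**Lemma 3.2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Suppose that every finite $\Sigma$ has a test such that $q(x)=1$ whenever $\mu(x)=1$, and*

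$$q(x)\le\Psi(m(x))+r^2\mu(x)\bigl(1+m(x)\bigr)\qquad\text{for all }x.$$

*Then for every $\varepsilon>0$ it is NP-hard to approximate the maximum influence within $\Psi(1)+\varepsilon$, on acyclic networks built from these tests and from OR nodes with at most two in-neighbors.*

*Proof.* Put $\eta=\varepsilon/5$, and choose $\gamma$ so that $2r^2(1+1/\eta)\sqrt\gamma\le\eta$. Given a LABEL COVER instance, create a *source* node without in-neighbors for each pair in $L\times\Sigma_L$.

For each $u\in R$, and each way of assigning an edge at $u$ to every slot of the test, create $\lceil k/\eta\rceil$ copies of the test. In such a copy, a slot marked $b$ and assigned $e=(w,u)$ computes the OR of the sources $(w,\ell)$ with $\pi_e(\ell)=b$. It does so through a private chain of OR nodes with at most two in-neighbors each.

Let $Q$ be the total number of copies, and let $g$ bound the number of nodes in a copy. The test has constant size, so $g$ is constant and $Q$ is polynomial. Attach to the output of each copy $N=\lceil(|L||\Sigma_L|+g)/\eta\rceil$ leaves, each an OR node whose only in-neighbor is that output.

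Suppose that a set $S$ of sources is seeded. Under a uniformly random assignment of edges at $u$, the slots are active independently with probabilities $x^u_b$. So the expected number of active outputs is $Q\cdot\mathbb E_u[q(x^u)]$. In a yes-instance we therefore get influence at least $QN$.

In a no-instance, let $A$ be any set of at most $k$ nodes, and let $S$ consist of its sources. At most an $\eta$ fraction of the $u$ have $m(x^u)>1/\eta$, and for these we use $q\le1$. Lemma 3.1 and Jensen's inequality then give

$$\mathbb E_u[q(x^u)]\le\Psi(1)+2\eta.$$

At most $k$ copies contain a node of $A$, counting their leaves. Different copies share only sources, so every other copy behaves as it does under $S$. Thus

$$\sigma(A)\le(\Psi(1)+2\eta)QN+kN+|L||\Sigma_L|+Qg\le(\Psi(1)+4\eta)QN.\qquad\square$$

*Proof of Theorem 1.2.* We abbreviate $m=m(x)$ and $\mu=\mu(x)$, and note that $\sum_bx_b^2\le\mu m$.

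(a) The test has $r$ slots for each label. The output has one circle for each label, consisting of that label's slots with weights $1/r$. So $q(x)=\frac1r\mathbb E[\max_bK_b]$, where the $K_b\sim\mathrm{Bin}(r,x_b)$ are independent. This equals 1 if $\mu=1$. In general,

$$q(x)\le\frac1r\Pr[\text{some }K_b\ge1]+\sum_b\Pr[K_b\ge2]\le\frac{1-\prod_b(1-x_b)^r}{r}+\frac{r^2}{2}\sum_bx_b^2.$$

Since $0\le e^{-t}-(1-t)\le t^2/2$ on $[0,1]$, the product differs from $e^{-rm}$ by at most $\frac r2\sum_bx_b^2$. Hence $q(x)\le(1-e^{-rm})/r+r^2\mu m$. Apply Lemma 3.2 with $\Psi(m)=(1-e^{-rm})/r$.

(b) Let $\Sigma=\{1,\dots,M\}$. We define tests $H_0,\dots,H_M$ and use $H_M$. The test $H_0$ is a single isolated node that is not a slot. The output of $H_j$ has two circles, with all weights $1/r$. One consists of the outputs of $r$ disjoint copies of $H_{j-1}$, and the other of $r$ new slots marked $j$.

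Let $q_j$ be the output probability of $H_j$. Then $q_0=0$ and $q_j=\frac1r\mathbb E[\max(U,K)]$, where $U\sim\mathrm{Bin}(r,q_{j-1})$ and $K\sim\mathrm{Bin}(r,x_j)$ are independent. In particular,

$$\max(q_{j-1},x_j)\le q_j\le q_{j-1}+x_j,$$

so $q_M=1$ if $\mu=1$. From $\max(U,K)\le U+K\cdot\mathbf 1[U=0]+\binom K2$ we also get

$$q_j-q_{j-1}\le(1-q_{j-1})^rx_j+\frac r2x_j^2.$$

The first $q_j$ to exceed $(\ln r)/r$, if there is one, does so by at most $\mu$. In all later steps $(1-q_{j-1})^r\le1/r$. Therefore

$$q_M\le\frac{\ln r}{r}+\mu+\frac mr+\frac r2\mu m.$$

Apply Lemma 3.2 with $\Psi(m)=(m+\ln r)/r$. □

## 4 Approximation algorithm and analysis

The algorithm is the greedy algorithm of [11], unchanged. It need not know the width or the circles.

**Algorithm 1** (Greedy)

1. Let $A_0=\emptyset$.
2. For $i=1,\dots,k$, estimate $\sigma(A_{i-1}\cup\{u\})$ by simulation for every $u\notin A_{i-1}$. Form $A_i$ by adding a node with the largest estimate.
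3. Return $A_k$.

Its analysis needs a lower bound on marginal gains. The bound will have to survive an induction over the network, so we formulate it with weights.

### 4.1 Supported functions

Fix $\kappa\ge1$ and a set $Z$. A *system in $Z$* consists of a base set $X\subseteq Z$ and finitely many sets $Y_j$ with $X\subseteq Y_j\subseteq Z$, each with a weight $\lambda_j\ge0$. It gives each $u\in Z$ the *credit*

$$c(u)=\begin{cases}\kappa&\text{if }u\in X,\\[2pt] \min\Bigl(1,\ \sum_{j:\,u\in Y_j}\lambda_j\Bigr)&\text{if }u\notin X.\end{cases}$$

Its *gain* under a set function $f$ is $\Delta_f=\sum_j\lambda_j\bigl(f(Y_j)-f(X)\bigr)$.

**Definition 4.1.** A set function $f$ is *$\kappa$-supported* if for every set $Z$ there is a non-negative vector $a$ on $Z$, with $a(Z)=f(Z)$, such that every system in $Z$ satisfies

$$\kappa f(X)+\Delta_f\ \ge\ \sum_{u\in Z}a(u)\,c(u).\tag{4.1}$$

We say that $a$ *supports* $f$ at $Z$.

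A system with no sets $Y_j$ shows that $f(X)\ge a(X)$ for all $X\subseteq Z$. So the classes grow with $\kappa$, and they consist of fractionally subadditive functions. Inequality (4.1) allows the gain to fall short of what $a$ predicts, but only by $\kappa$ times the surplus $f(X)-a(X)$. A base set can suppress marginal gains only by being more valuable itself.

We will need (4.1) with the gain capped:

$$\kappa f(X)+\min\bigl(\Delta_f,\ f(Z)-f(X)\bigr)\ \ge\ \sum_{u\in Z}a(u)\,c(u).\tag{4.2}$$

This follows from (4.1) together with

$$(\kappa-1)f(X)+f(Z)\ge\kappa a(X)+a(Z\setminus X)\ge\sum_{u\in Z}a(u)c(u).$$

**Theorem 4.2.** *Suppose that $\sigma$ is $\kappa$-supported. With $O(n^2k^2\varepsilon^{-2}\log(2n/\delta))$ simulations per estimate, Algorithm 1 achieves the ratio $\alpha(\kappa)-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $A^*$ be optimal, so that $\mathrm{OPT}=\sigma(A^*)\ge1$. For any set $A$, consider the system in $A\cup A^*$ with base $A$ and sets $A\cup\{o\}$ of weight 1 for $o\in A^*$. Every credit is at least 1, so (4.1) gives

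$$\mathrm{OPT}\le\sigma(A\cup A^*)\le\kappa\,\sigma(A)+\sum_{o\in A^*}\bigl(\sigma(A\cup\{o\})-\sigma(A)\bigr).\tag{4.3}$$

By Hoeffding's inequality, with probability at least $1-\delta$ all of the at most $nk$ estimates have additive error at most $\varepsilon/(2k)$. In that case (4.3) yields

$$\sigma(A_i)\ge\sigma(A_{i-1})+\frac{\mathrm{OPT}-\kappa\,\sigma(A_{i-1})}{k}-\frac\varepsilon k.$$

If $k\le\kappa$, the first step already gives at least $\mathrm{OPT}/\kappa-\varepsilon$. Otherwise, unrolling the recurrence gives

$$\sigma(A_k)\ge\frac{1-(1-\kappa/k)^k}{\kappa}\,\mathrm{OPT}-\varepsilon.$$

In both cases $\sigma(A_k)\ge(\alpha(\kappa)-\varepsilon)\,\mathrm{OPT}$. □

### 4.2 Submodular and max-linear functions

**Lemma 4.3.** *A set function is 1-supported if and only if it is submodular.*

*Proof.* Let $f$ be 1-supported. Take $Z=S\cup T$, the base $S\cap T$, and the sets $S$ and $T$ with weight 1. All credits equal 1, and (4.1) reads $f(S)+f(T)-f(S\cap T)\ge f(S\cup T)$.

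Conversely, let $f$ be submodular. Following Edmonds [8], order $Z$ arbitrarily and let $a(u)$ be the marginal value of $u$ given its predecessors. Then $a(Z)=f(Z)$, and $a(S)\le f(S)$ for all $S\subseteq Z$.

Given a system, order $Z\setminus X$ by non-increasing credit. Let $g(u)\ge0$ be the marginal value of $u$ given $X$ and its predecessors in this second order. Submodularity gives $f(Y_j)-f(X)\ge g(Y_j\setminus X)$. Each set $P_t=\{u\in Z\setminus X:c(u)>t\}$ is a prefix of the order, so

$$g(P_t)=f(X\cup P_t)-f(X)\ge a(X)+a(P_t)-f(X).$$

Hence

$$\Delta_f\ge\sum_{u\in Z\setminus X}g(u)c(u)=\int_0^1g(P_t)\,dt\ge a(X)-f(X)+\sum_{u\in Z\setminus X}a(u)c(u),$$

which is (4.1) with $\kappa=1$. □

**Lemma 4.4.** *Every max-linear function of width $r$ is $r$-supported.*

*Proof.* Let $a$ be the weight vector of a circle that attains the maximum at $Z$, restricted to $Z$ and extended by zeros. Then $a(Z)=f(Z)$, we have $a(S)\le f(S)$ for all $S\subseteq Z$, and $a$ has at most $r$ nonzero entries.

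Given a system, put $s=f(X)-a(X)\ge0$. Writing $t_+=\max(t,0)$, we have

$$f(Y_j)-f(X)\ \ge\ \bigl(a(Y_j\setminus X)-s\bigr)_+\ \ge\ \sum_{u\in Y_j\setminus X}\bigl(a(u)-s\bigr)_+.$$

Multiply by $\lambda_j$ and sum over $j$. Since credits outside $X$ are at most 1,

$$\Delta_f\ge\sum_{u\in Z\setminus X}c(u)\bigl(a(u)-s\bigr)_+\ge\sum_{u\in Z\setminus X}a(u)c(u)-rs.$$

Adding $rf(X)=ra(X)+rs$ gives (4.1) with $\kappa=r$. □

In particular, every fractionally subadditive function on a finite set is $\kappa$-supported for some $\kappa$.

Under the hypothesis of Theorem 1.1, Lemmas 4.3 and 4.4 make every threshold function $r$-supported. Theorem 1.1 therefore follows from Theorems 1.3 and 4.2. It remains to prove Theorem 1.3.

## 5 From local to global

Fix a seed set $O$ and a system in $O$ with base $A$, sets $B_j$, weights $\lambda_j$ and credits $c$. Run the process from all of these sets *with the same thresholds*, and write

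$$X=\varphi(A),\qquad W_j=\varphi(B_j),\qquad Z=\varphi(O).$$

Then $X\subseteq W_j\subseteq Z$. We extend credits from the seeds to all nodes by defining the random variables

$$C(v)=\begin{cases}\kappa&\text{if }v\in X,\\[2pt] \min\Bigl(1,\ \sum_j\lambda_j\Pr[v\in W_j\mid X,Z]\Bigr)&\text{if }v\notin X.\end{cases}$$

The next lemma says that credit is not lost in transit. Given $Z$, every node of $Z$ has expected credit at least some average of the credits of the seeds. Throughout, we condition only on events of positive probability.

**Lemma 5.1.** *Suppose that all threshold functions are $\kappa$-supported. For every possible value $z$ of $Z$ and every $v\in z$, there is a probability distribution $\nu_{z,v}$ on $O$, not depending on the system, such that every system in $O$ satisfies*

$$\mathbb E[C(v)\mid Z=z]\ \ge\ \sum_{o\in O}\nu_{z,v}(o)\,c(o).$$

*Proof.* We use induction on $|V\setminus O|$.

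Suppose first that $v\in O$. If $v\in X$, then $C(v)=\kappa\ge c(v)$. Otherwise $v\notin A$, and $v\in W_j$ surely whenever $v\in B_j$, so again $C(v)\ge c(v)$. We take $\nu_{z,v}$ to be the point mass at $v$. This also settles the base case $V=O$.

Now let $v\notin O$, and write $f=f_v$. Delete $v$ from the network and keep all other thresholds. The remaining threshold functions are restrictions of the original ones, so they are $\kappa$-supported. We denote the corresponding objects in the smaller network by $\varphi'$, $X'$, $W_j'$, $Z'$ and $C'$.

For any $S\subseteq O$ we have $\varphi'(S)\subseteq\varphi(S)$. If $\theta_v>f(\varphi'(S))$, then $\varphi'(S)$ is closed in the full network. Therefore

$$v\in\varphi(S)\iff\theta_v\le f(\varphi'(S)),\qquad\text{and}\qquad v\notin\varphi(S)\implies\varphi(S)=\varphi'(S).\tag{5.1}$$

**Step 1: Conditioning on $Z'$ as well.** Define $D$ as $C(v)$ is defined, but with $\Pr[v\in W_j\mid X,Z,Z']$ in place of $\Pr[v\in W_j\mid X,Z]$. The function $\min(1,\cdot)$ is concave, so Jensen's inequality gives $\mathbb E[D\mid X,Z]\le C(v)$. It thus suffices to bound the expectation of $D$ from below on each event

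$$\mathcal E=\{Z=z,\ Z'=z'\}.$$

**Step 2: $\mathcal E$ is a product event.** Let $\mathcal I$ be the event that the process started from $O$, in the subnetwork induced by $z'$, activates all of $z'$. Let $\mathcal J$ be the event that $\theta_u>f_u(z')$ for every $u\notin z'\cup\{v\}$. Then $\{Z'=z'\}=\mathcal I\cap\mathcal J$.

Put $F=f(z')$. On $\{Z'=z'\}$, by (5.1), we have $v\in Z$ exactly when $\theta_v\le F$, and in that case $Z=\varphi(z'\cup\{v\})$. Since $v\in z$,

$$\mathcal E=\mathcal I\ \cap\ \{\theta_v\le F\}\ \cap\ \bigl(\mathcal J\cap\{\varphi(z'\cup\{v\})=z\}\bigr).$$

These three events depend respectively on the thresholds in $z'$, on $\theta_v$, and on the thresholds outside $z'\cup\{v\}$. In particular $F>0$, since $\mathcal E$ has positive probability.

On $\{Z'=z'\}$, the processes that define $X'$ and the $W_j'$ stay inside $z'$. So these sets are determined by the thresholds in $z'$. Conditioning on $\mathcal E$ and conditioning on $Z'=z'$ both affect those thresholds only through $\mathcal I$. We conclude:

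> (∗) Given $\mathcal E$, the tuple $(X',(W_j')_j)$ has the same distribution as it has given $Z'=z'$. Moreover, given $\mathcal E$, the threshold $\theta_v$ is independent of this tuple and uniform on $(0,F]$.

**Step 3: The expected credit of $v$.** Condition on $\mathcal E$ and on $X'=x$, and set

$$\Delta(x)=\sum_j\lambda_j\,\mathbb E\bigl[f(W_j')-f(x)\ \big|\ X'=x,\ Z'=z'\bigr].$$

By (5.1) and (∗), with probability $f(x)/F$ we have $v\in X$ and $D=\kappa$.

Otherwise $X=x$. Indeed, because $v\notin x$, (5.1) shows that

$$\mathcal E\cap\{X=x\}=\mathcal E\cap\{X'=x\}\cap\{\theta_v>f(x)\}.$$

This event is an atom of the conditioning in the definition of $D$. On it, $\theta_v$ is uniform on $(f(x),F]$ and independent of the $W_j'$. We also have $f(x)\le f(W_j')\le F$, and $v\in W_j$ exactly when $\theta_v\le f(W_j')$. So on this atom

$$D=\min\Bigl(1,\ \frac{\Delta(x)}{F-f(x)}\Bigr).$$

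Combining the two cases gives the following identity, which also holds when $f(x)=F$:

$$F\cdot\mathbb E[D\mid\mathcal E,\ X'=x]=\kappa f(x)+\min\bigl(\Delta(x),\ F-f(x)\bigr).\tag{5.2}$$

**Step 4: The local inequality.** Fix a vector $a_{z'}$ that supports $f$ at $z'$. Consider the system in $z'$ with base $x$ in which each set $y$ with $x\subseteq y\subseteq z'$ has weight

$$\sum_j\lambda_j\Pr[W_j'=y\mid X'=x,\ Z'=z'].$$

Its gain under $f$ is $\Delta(x)$. The credit it gives to $u\in z'$ is exactly the value of $C'(u)$ on the event $\{X'=x,\ Z'=z'\}$. By (4.2), the right-hand side of (5.2) is at least the value of $\sum_{u\in z'}a_{z'}(u)\,C'(u)$ on that event.

Now average over $x$, using (∗), and apply the induction hypothesis to the smaller network. Writing $\nu'$ for the distributions it provides,

$$\mathbb E[D\mid\mathcal E]\ \ge\ \sum_{u\in z'}\frac{a_{z'}(u)}{F}\,\mathbb E[C'(u)\mid Z'=z']\ \ge\ \sum_{u\in z'}\frac{a_{z'}(u)}{F}\sum_{o\in O}\nu'_{z',u}(o)\,c(o).$$

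By Step 1, the claimed inequality holds with

$$\nu_{z,v}=\sum_{z'}\Pr[Z'=z'\mid Z=z]\sum_{u\in z'}\frac{a_{z'}(u)}{f(z')}\,\nu'_{z',u},$$

where $z'$ ranges over the values of positive conditional probability. This is a probability distribution because $a_{z'}(z')=f(z')$. None of its ingredients depends on the system. □

*Proof of Theorem 1.3.* Fix a node $v$ and a set $O$. Define a non-negative vector on $O$ by

$$a_v=\sum_{z\ni v}\Pr[Z=z]\,\nu_{z,v}.$$

Then $a_v(O)=p_v(O)$. For any system in $O$, dropping the minimum in the definition of $C(v)$ gives

$$\mathbb E[C(v)]\le\kappa\Pr[v\in X]+\sum_j\lambda_j\Pr[v\in W_j\setminus X]=\kappa\,p_v(A)+\sum_j\lambda_j\bigl(p_v(B_j)-p_v(A)\bigr).$$

On the other hand $C(v)\ge0$, so Lemma 5.1 gives $\mathbb E[C(v)]\ge\sum_{o\in O}a_v(o)c(o)$. Thus $a_v$ supports $p_v$ at $O$. Inequality (4.1) is linear in the pair $(f,a)$, so $\sum_va_v$ supports $\sigma$ at $O$. □

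## 6 Extensions of the model

Theorems 1.3 and 4.2 apply to all $\kappa$-supported threshold functions. The next lemma provides further examples.

**Lemma 6.1.** *The class of $\kappa$-supported functions is closed under adding elements that the function ignores, under non-negative linear combinations, and under $f\mapsto\psi\circ f$ for concave non-decreasing $\psi$ with $\psi(0)=0$.*

*Proof.* For the first claim, give the ignored elements weight zero. For the second, combine the supporting vectors with the same coefficients.

For the third, let $a$ support $f$ at $Z$, and put $F=f(Z)$. The case $F=0$ is trivial. Otherwise we show that $(\psi(F)/F)\,a$ supports $\psi\circ f$ at $Z$.

Given a system, put $x=f(X)$. If $x=F$, then (4.1) holds because all credits are at most $\kappa$. If $x<F$, let $t=\min(\Delta_f,F-x)$ and $\rho=(\psi(F)-\psi(x))/(F-x)$. Concavity gives $\Delta_{\psi\circ f}\ge\rho t$. By (4.2), it is enough to show that

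$$\kappa\psi(x)+\rho t\ \ge\ \frac{\psi(F)}{F}\,(\kappa x+t).$$

Both sides are affine in $t\in[0,F-x]$. At each endpoint the inequality follows from $\psi(x)\ge x\psi(F)/F$ and $\kappa\ge1$. □

**Richer local rules.** A node may add up any number of submodular and width-$r$ terms and truncate the sum at 1. Its threshold may also be drawn, independently of the others, from any distribution on $[0,\infty)$ with non-increasing density. This amounts to composing $f_v$ with a concave distribution function. By Lemma 6.1, the greedy ratio remains $\alpha(r)-\varepsilon$.

**Node weights.** Theorem 1.3 holds for each $p_v$ separately. So for non-negative weights $\omega_v$, the weighted influence $\sum_v\omega_vp_v$ is also $\kappa$-supported, and it satisfies (4.3).

**Non-progressive processes.** In the non-progressive model of [11, Section 6], nodes draw fresh thresholds in each of $\tau$ rounds. By [11, Theorem 6.1], this is a progressive process on a layered network with the same threshold functions. Theorem 1.1 therefore applies to it, with running time also polynomial in $\tau$.

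## 7 Conclusions

For threshold functions that are submodular or max-linear of fixed width $r$, the approximation threshold of influence maximization is $(1-e^{-r})/r$, and the standard greedy algorithm attains it. The hard instances of Theorem 1.2(a) have a single layer of non-submodular nodes. In the worst case, then, long cascades and feedback cost nothing further.

Two questions remain. First, with two circles of size at most $r$ per node, our results place the best ratio between $(1-e^{-r})/r$ and $(1+\ln r)/r$, and we do not know its order of magnitude. Second, our proof needs an additive lower bound on each $f_v$ that is tight at a prescribed set. It therefore does not reach subadditive functions that are not fractionally subadditive. We do not know whether, for those functions, the greedy ratio on arbitrary networks is bounded in terms of the maximum in-degree alone.

## References

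[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy: Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] S. Barman, O. Fawzi, and P. Fermé: Tight approximation guarantees for concave coverage problems. In *Proc. STACS*, 2021.

[3] W. Chen: The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

[4] W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang: Higher order monotonicity and submodularity of influence in social networks: From local to global. *Information and Computation*, 285:104864, 2022.

[5] M. Conforti and G. Cornuéjols: Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3), 1984.

[6] A. Das and D. Kempe: Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *Proc. ICML*, 2011.

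[7] P. Domingos and M. Richardson: Mining the network value of customers. In *Proc. KDD*, pp. 57–66, 2001.

[8] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[9] U. Feige: A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[10] U. Feige: On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 39(1), 2009.

[11] D. Kempe, J. Kleinberg, and É. Tardos: Maximizing the spread of influence through a social network. *Theory of Computing*, 11(4):105–147, 2015.

[12] B. Lehmann, D. Lehmann, and N. Nisan: Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2), 2006.

[13] Q. Li, W. Chen, X. Sun, and J. Zhang: Influence maximization with $\varepsilon$-almost submodular threshold functions. In *Advances in Neural Information Processing Systems 30*, 2017.

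[14] E. Mossel and S. Roch: Submodularity of influence in social networks: From local to global. *SIAM J. Comput.*, 39(6):2176–2188, 2010.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher: An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[16] R. Raz: A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[17] G. Schoenebeck and B. Tao: Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.
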